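# On the Finiteness of Building Blocks: Patterns, Pigeonholes, and Graver Test Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hemmecke proved that, for fixed integer matrices $A$, $T$, $W$, the Graver test sets of the corresponding two-stage stochastic integer programs are composed of finitely many building blocks, whatever the number of scenarios. We give a proof in two short steps whose only tool is the pigeonhole principle. It yields an explicit bound on the building blocks. The argument also covers continuous programs, programs with a fixed number of stages and fixed integer blocks, and connection sets of two-stage mixed-integer programs in which no constraint couples continuous variables of both stages.

## Introduction

An integer program can be solved by improving a feasible solution step by step, provided that a sufficiently rich set of directions is at hand. In 1975, Graver [5] described such a test set that depends only on the problem matrix. In stochastic programming this matrix grows with the number of scenarios, and so does its test set. The pieces from which the test set vectors are assembled, however, come from one finite list. The purpose of this paper is to give a simple reason for this fact.

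To state it precisely, write $v^{(j)}$ for the $j^{\text{th}}$ component of a vector $v$, and let $u\sqsubseteq v$ mean that $u^{(j)}v^{(j)}\ge 0$ and $|u^{(j)}|\le |v^{(j)}|$ for all $j$. The real and integer kernels of an integer matrix $B$ are denoted by $\ker_{\mathbb R}(B)$ and $\ker_{\mathbb Z}(B)$.

**Definition 0.1** *(Graver Test Set)* The set $\mathcal G_{\rm IP}(B)$ consists of the $\sqsubseteq$-minimal elements of $\ker_{\mathbb Z}(B)\setminus\{0\}$.

Let $A$ and $T$ be integer matrices with $m$ columns, and let $W$ be an integer matrix with $n$ columns and as many rows as $T$. The two-stage problem with $N$ scenarios has the matrix

$$A_N:=\begin{pmatrix}A&0&\cdots&0\\ T&W&\cdots&0\\ \vdots&\vdots&\ddots&\vdots\\ T&0&\cdots&W\end{pmatrix}.$$

Thus $z=(u,v_1,\dots,v_N)$ lies in the kernel of $A_N$ exactly if

$$Au=0\qquad\text{and}\qquad Tu+Wv_i=0\quad\text{for } i=1,\dots,N. \tag{1}$$

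**Definition 0.2** *(Building Blocks)* The parts $u,v_1,\dots,v_N$ are the building blocks of $z$. The building blocks of the elements of $\mathcal G_{\rm IP}(A_N)$ form the set $\mathcal H_N$, and $\mathcal H_\infty:=\bigcup_{N\ge1}\mathcal H_N$.

In 2001, Hemmecke [6, Theorem 3.2.11] proved that $\mathcal H_\infty$ is finite; see also Hemmecke and Schultz [7]. He showed that a completion procedure computes a superset of $\mathcal H_\infty$, and he deduced its termination from Maclagan's theorem on antichains of monomial ideals [11]. Aschenbrenner and Hemmecke [1] settled the multi-stage case by means of better-quasi-orderings.

In 2019, Klein [9] found a proof with an explicit bound. He decomposes each pair $(u,v_i)$ into Graver elements of a single scenario and then applies a lemma on common subsums of many multisets of vectors. That lemma rests on the Steinitz lemma, on intersections of integer cones, and on the basic solutions of an auxiliary linear program. Cslovjecsek, Eisenbrand, Pilipczuk, Venzin, and Weismantel [2] gave a new proof of a stronger version of the lemma, again working with cones. The bounds were also improved by Jansen, Klein, and Reuter [8] and, for several stages, by Klein and Reuter [10]. This route through Klein's lemma is the simplest earlier proof known to us.

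Our proof needs no decomposition into Graver elements, no common subsums, no convexity, and no well-quasi-ordering, not even the Gordan-Dickson Lemma. Given a long kernel vector, we record for each component only whether it is large and positive, large and negative, or small. This sorts the scenarios into at most $3^n$ classes, *no matter which threshold defines "large"*. We keep one scenario from each class. In the resulting system of bounded size, the pigeonhole principle gives a short kernel vector that vanishes on all small components. Its blocks can then be copied to all the other scenarios.

The rounding step is Dirichlet's classical argument for simultaneous approximation. The use of such approximations to preserve linear relations with small coefficients is familiar from Frank and Tardos [3]. Klein also reduces to a bounded number of representatives, which in his proof are basic solutions. For several stages we fold a labeled tree of bounded height onto a bounded subtree, a device known from Nešetřil and Ossona de Mendez [12]; Ganian and Ordyniak [4] prune equivalent subtrees of integer programs in a similar way. What we add is the classification by large components, which allows rounding and copying to be combined.

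Section 1 contains the rounding step. Section 2 contains the copying step and Hemmecke's theorem, whose proof is complete with Theorem 2.2. Sections 3 and 4 apply the same argument to multi-stage and to mixed-integer programs.

## 1 Patterns and Short Kernel Vectors

In this section we consider a matrix with a bounded number of columns. We round a long kernel vector to a short one that uses only its large components.

**Definition 1.1** *(Pattern)* For a positive integer $C$ and a real vector $x$, the pattern $\sigma_C(x)$ is the vector with components

$$\sigma_C(x)^{(j)}:=\begin{cases} C&\text{if } x^{(j)}\ge C,\\ -C&\text{if } x^{(j)}\le -C,\\ 0&\text{otherwise.}\end{cases}$$

We always have $\sigma_C(x)\sqsubseteq x$, and the vectors in $\mathbb R^n$ have only $3^n$ different patterns.

**Lemma 1.2** *(Rounding)* *Let $R\ge2$ and $d\ge1$ be integers, and put $C:=R^d$. Let $B$ be an integer matrix with at most $d$ columns whose rows have $\ell_1$-norm at most $R$. Then for every $x\in\ker_{\mathbb R}(B)$ with $\|x\|_\infty\ge 2C^2$ there is a non-zero $g\in\ker_{\mathbb Z}(B)$ with $g\sqsubseteq\sigma_C(x)$.*

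**Proof.** Put $y:=x/\|x\|_\infty$. Cut the half-open unit cube into half-open cubes of side $1/R$. There are at most $C$ of them, so two of the $C+1$ vectors $0,y,2y,\dots,Cy$ have their fractional parts in the same cube. Taking the difference, we obtain $q\in\{1,\dots,C\}$ and an integer vector $g$ with

$$\|qy-g\|_\infty<1/R\le 1/2 .$$

The components of $Bg=B(g-qy)$ are integers of absolute value less than $1$. Hence $Bg=0$. From $\|qy\|_\infty=q$ we get $\|g\|_\infty=q$, so $g\ne0$ and $\|g\|_\infty\le C$.

Finally, let $g^{(j)}\neq0$. Then $qy^{(j)}$ has the sign of $g^{(j)}$ and absolute value greater than $1/2$. Thus $x^{(j)}$ has the sign of $g^{(j)}$, and $|x^{(j)}|>\|x\|_\infty/(2q)\ge C$. Together with $|g^{(j)}|\le C$, this shows $g\sqsubseteq\sigma_C(x)$. □

## 2 Test Sets in Two-Stage Stochastic Programming

We now show that for the matrices $A_N$ a single threshold works for all $N$. Fix an integer $R\ge2$ that bounds the $\ell_1$-norms of the rows of $A$ and of $(T|W)$, and put

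$$C:=R^{\,m+n3^n}. \tag{2}$$

### 2.1 Copying Building Blocks

**Proposition 2.1** *Let $N\ge1$ and let $C$ be as in (2). For every $z\in\ker_{\mathbb R}(A_N)$ with $\|z\|_\infty\ge2C^2$ there is a non-zero $g\in\ker_{\mathbb Z}(A_N)$ with $g\sqsubseteq z$ and $\|g\|_\infty\le C$.*

**Proof.** Write $z=(u,v_1,\dots,v_N)$, and put two scenarios into the same class if their blocks $v_i$ have the same pattern $\sigma_C(v_i)$. From each class select one scenario $i$ with largest $\|v_i\|_\infty$. The set $I$ of selected scenarios has at most $3^n$ elements.

The vector $x:=(u,(v_i)_{i\in I})$ satisfies $\|x\|_\infty=\|z\|_\infty$. By (1) it lies in the kernel of $A_{|I|}$, a matrix with at most $m+n3^n$ columns. Lemma 1.2 gives a non-zero vector $(u',(v_i')_{i\in I})\in\ker_{\mathbb Z}(A_{|I|})$ with

$$u'\sqsubseteq\sigma_C(u)\qquad\text{and}\qquad v_i'\sqsubseteq\sigma_C(v_i)\quad\text{for } i\in I.$$

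Let $\rho(i)\in I$ be the selected scenario in the class of $i$, and set

$$g:=(u',v'_{\rho(1)},\dots,v'_{\rho(N)}).$$

Then $g\neq0$, since $\rho$ fixes $I$, and $g\in\ker_{\mathbb Z}(A_N)$ by (1). For every $i$ we have $v'_{\rho(i)}\sqsubseteq\sigma_C(v_{\rho(i)})=\sigma_C(v_i)$. Hence $g\sqsubseteq\sigma_C(z)$, which gives both $g\sqsubseteq z$ and $\|g\|_\infty\le C$. □

### 2.2 Finiteness of $\mathcal H_\infty$

#### 2.2.1 IP case

**Theorem 2.2** *Let $A$, $T$, $W$ be any integer matrices of the sizes described above, and let $C$ be as in (2). Then $\|z\|_\infty<2C^2$ for all $N\ge1$ and all $z\in\mathcal G_{\rm IP}(A_N)$. In particular, $\mathcal H_\infty$ is finite.*

**Proof.** If $\|z\|_\infty\ge2C^2$, the vector $g$ from Proposition 2.1 differs from $z$, so $z$ is not $\sqsubseteq$-minimal. Hence every element of $\mathcal H_\infty$ is one of the finitely many points of $\mathbb Z^m$ or $\mathbb Z^n$ with maximum norm less than $2C^2$. □

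This completes the proof of Hemmecke's theorem. For fixed $m$ and $n$, the bound is polynomial in the largest absolute value of an entry of $A$, $T$, $W$.

**Remark 2.3** As in [2, 9], the scenarios may have their own matrices $(T_i|W_i)$. Suppose that at most $p$ different integer matrices occur, all with $m+n$ columns and with rows of $\ell_1$-norm at most $R$. We then put two scenarios into the same class only if both their patterns and their matrices agree. There are at most $p3^n$ classes, and the same proof gives $\|z\|_\infty<2C^2$ with $C=R^{\,m+pn3^n}$. For matrices with $l$ rows and entries of absolute value at most $\Delta$, one may take $p=(2\Delta+1)^{l(m+n)}$.

#### 2.2.2 LP case

The LP Graver test set $\mathcal G_{\rm LP}(B)$ is the set of circuits of $B$. These are the integer vectors that have inclusion minimal support in $\ker_{\mathbb R}(B)\setminus\{0\}$ and whose components have greatest common divisor $1$. The following fact is standard.

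**Lemma 2.4** *Every integer matrix $B$ satisfies $\mathcal G_{\rm LP}(B)\subseteq\mathcal G_{\rm IP}(B)$.*

**Proof.** Let $z$ be a circuit and let $g\sqsubseteq z$ be a non-zero integer kernel vector. Choose $j$ with $g^{(j)}\ne0$ and put $\alpha:=g^{(j)}/z^{(j)}\in(0,1]$. The kernel vector $g-\alpha z$ has strictly smaller support than $z$, so $g=\alpha z$. The components of $z$ have greatest common divisor $1$, so $\alpha$ is an integer. Thus $g=z$. □

Theorem 2.2 therefore contains the continuous result [6, Theorem 3.2.14].

**Corollary 2.5** *For fixed integer matrices $A$, $T$, $W$, the elements of the sets $\mathcal G_{\rm LP}(A_N)$, $N\ge1$, have altogether only finitely many building blocks.*

### 2.3 Computation of $\mathcal H_\infty$

The bound also tells us in advance how many scenarios suffice to produce all building blocks in the IP case.

**Corollary 2.6** *With $C$ as in (2), the set $\mathcal H_\infty$ is the union of the sets $\mathcal H_N$ with $N\le(2C)^{2n}$. In particular, it can be computed from $A$, $T$, $W$.*

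**Proof.** Let $z\in\mathcal G_{\rm IP}(A_N)$, and keep only one copy of each of its distinct second-stage blocks. We obtain a non-zero vector $z'\in\ker_{\mathbb Z}(A_{N'})$ with the same building blocks. By Theorem 2.2, $N'\le(4C^2)^n$.

Suppose that some non-zero integer kernel vector $g'\neq z'$ satisfies $g'\sqsubseteq z'$. Repeating its blocks as they are repeated in $z$ gives a non-zero integer kernel vector $g\ne z$ with $g\sqsubseteq z$, which is impossible. Hence $z'\in\mathcal G_{\rm IP}(A_{N'})$.

Both $N'$ and $\|z'\|_\infty$ are explicitly bounded, so a finite enumeration finds all such $z'$. □

## 3 Test Sets in Multi-Stage Stochastic Programming

With more than two stages, we classify subtrees instead of single scenarios. The rounding step stays the same.

Fix $k\ge2$, stage dimensions $n_1,\dots,n_k$, and an integer matrix $B$ with $n_1+\dots+n_k$ columns that describes the constraints of a single scenario. Let the integer $R\ge2$ bound the $\ell_1$-norms of its rows.

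**Definition 3.1** *(Scenario Tree)* A scenario tree $S$ is a finite rooted tree in which every root-to-leaf path $(a_1,\dots,a_k)$ has exactly $k$ nodes. The node $a_s$ belongs to stage $s$ and carries a building block $z_{a_s}$ of $n_s$ variables. By $A_S$ we denote the matrix of the system

$$B\,(z_{a_1},\dots,z_{a_k})=0\qquad\text{for all root-to-leaf paths }(a_1,\dots,a_k)\text{ of }S. \tag{3}$$

Up to order and repetition of rows, this includes the multi-stage matrices of [1] and [6, Chapter 4]. Define

$$t_k:=3^{n_k},\qquad t_s:=3^{n_s}\,2^{t_{s+1}}\quad(1\le s<k),\qquad d:=(n_1+\dots+n_k)\,t_2\cdots t_k .$$

In this section we put $C:=R^d$. None of these numbers depends on $S$.

**Proposition 3.2** *For every scenario tree $S$ and every $z\in\ker_{\mathbb R}(A_S)$ with $\|z\|_\infty\ge2C^2$ there is a non-zero $g\in\ker_{\mathbb Z}(A_S)$ with $g\sqsubseteq z$ and $\|g\|_\infty\le C$.*

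**Proof.** Let the type of a leaf $a$ be $\sigma_C(z_a)$. Let the type of any other node $a$ be the pair consisting of $\sigma_C(z_a)$ and the set of types of its children. By induction from the leaves, at most $t_s$ types occur in stage $s$.

Fix a root-to-leaf path $P$ through a node $a$ with $\|z_a\|_\infty=\|z\|_\infty$. Select the root. For every selected node, select exactly one child of each type that occurs among its children, giving preference to a child on $P$. The selected nodes form a scenario tree $S'$ that contains $P$ and has at most $t_2\cdots t_k$ leaves. Thus $A_{S'}$ has at most $d$ columns.

The restriction of $z$ to $S'$ lies in $\ker_{\mathbb R}(A_{S'})$ and has the same maximum norm as $z$. Lemma 1.2 gives a non-zero $g'\in\ker_{\mathbb Z}(A_{S'})$ with $g'_a\sqsubseteq\sigma_C(z_a)$ for all $a\in S'$.

Next we define, from the root downwards, a map $\rho:S\to S'$ that preserves stages and types. It fixes the root. Let $b$ be a child of $a$, where $\rho(a)$ is already defined. Since $\rho(a)$ has the type of $a$, it has a child of the type of $b$. Let $\rho(b)$ be its selected child of this type. The map $\rho$ fixes $S'$ pointwise and sends root-to-leaf paths to root-to-leaf paths.

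Set $g_a:=g'_{\rho(a)}$ for all $a\in S$. Then $g\ne0$, and $g$ satisfies (3). Moreover, $g_a\sqsubseteq\sigma_C(z_{\rho(a)})=\sigma_C(z_a)$ for all $a$. Hence $g\sqsubseteq z$ and $\|g\|_\infty\le C$. □

We obtain the finiteness theorem of Aschenbrenner and Hemmecke [1], together with its continuous counterpart [6, Theorem 4.2.13].

**Theorem 3.3** *Fix $k$, $n_1,\dots,n_k$, and the integer matrix $B$. For every scenario tree $S$, all elements of $\mathcal G_{\rm IP}(A_S)$ and of $\mathcal G_{\rm LP}(A_S)$ have maximum norm less than $2R^{2d}$. In particular, only finitely many building blocks occur as $S$ varies.*

**Proof.** By Proposition 3.2, an integer kernel vector of maximum norm at least $2C^2=2R^{2d}$ is not $\sqsubseteq$-minimal. The LP case follows from Lemma 2.4. □

## 4 Connection Sets in the Mixed-Integer Case

We return to two stages, with $C$ as in (2). Since Proposition 2.1 holds for real vectors $z$, it applies to mixed-integer programs as well.

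Declare some variables to be integer and the others continuous, in the same way in every scenario. Following [6, Definition 2.4.1], the set $\mathcal G_{\rm MIP}(A_N)$ consists of two kinds of vectors:

- the circuits of the submatrix of continuous columns, extended by zeros;
- the $\sqsubseteq$-minimal non-zero elements of the mixed-integer kernel whose integer part is non-zero.

This set may be infinite. The connection set consists of all vectors $Tu$ with $(u,v_1,\dots,v_N)\in\mathcal G_{\rm MIP}(A_N)$ for some $N\ge1$. The following statement is [6, Theorem 5.3.1].

**Theorem 4.1** *Let $A$, $T$, $W$ be integer matrices such that no row of $(T|W)$ involves continuous variables of both stages. Then the connection set is finite.*

**Proof.** Let $z=(u,v_1,\dots,v_N)\in\mathcal G_{\rm MIP}(A_N)$. We claim that $\|z\|_\infty<2C^2$. A vector of the first kind is a circuit of $A_N$, so Lemma 2.4 and Theorem 2.2 apply. For a vector of the second kind the claim follows from Proposition 2.1, because the integer vector $g$ found there lies in the mixed-integer kernel. Hence $\|Tu\|_\infty<2RC^2$.

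By assumption, in each row of the equation $Tu=-Wv_1$ at least one side involves only integer variables. Therefore $Tu$ is an integer vector, and it can take only finitely many values. □

## Conclusions

The finiteness of $\mathcal H_\infty$ follows from two observations. The number of patterns does not depend on the threshold, and in bounded dimension a long kernel vector can be rounded to a short one below its pattern. The same two observations give the continuous, the multi-stage, and the mixed-integer finiteness results above.

We have aimed at a short proof, not at the best constants. The two-stage bounds of [8, 9] depend on the number of rows of $W$ instead of $n$, and they are better than ours when $W$ has few rows and many columns. Our multi-stage bound is a tower of exponentials whose height grows with $k$, which [10] avoids. Finally, we bypass the completion procedure of [6, 7] and do not give a new proof of its termination. Computability of $\mathcal H_\infty$ follows from Corollary 2.6 instead.

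## Bibliography

[1] M. Aschenbrenner and R. Hemmecke. Finiteness theorems in stochastic integer programming. *Foundations of Computational Mathematics* **7** (2007), 183-227. arXiv:math/0502078.

[2] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. In *Proceedings ESA 2021*, LIPIcs **204**, 33:1-33:14. arXiv:2012.11742.

[3] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7** (1987), 49-65.

[4] R. Ganian and S. Ordyniak. The complexity landscape of decompositional parameters for ILP. *Artificial Intelligence* **257** (2018), 61-71. arXiv:1809.00585.

[5] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming* **9** (1975), 207-226.

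[6] R. Hemmecke. *On the Decomposition of Test Sets: Building Blocks, Connection Sets, and Algorithms.* Dissertation, Gerhard-Mercator-Universität Duisburg, 2001.

[7] R. Hemmecke and R. Schultz. Decomposition of test sets in stochastic integer programming. *Mathematical Programming* **94** (2003), 323-341.

[8] K. Jansen, K.-M. Klein, and J. Reuter. Complexity bounds for block-IPs. Technical Report 2101, Department of Computer Science, Kiel University, 2021.

[9] K.-M. Klein. About the complexity of two-stage stochastic IPs. *Mathematical Programming* **192** (2022), 319-337. arXiv:1901.01135.

[10] K.-M. Klein and J. Reuter. Collapsing the tower: On the complexity of multistage stochastic IPs. In *Proceedings SODA 2022*. arXiv:2110.12743.

[11] D. Maclagan. Antichains of monomial ideals are finite. *Proceedings of the American Mathematical Society* **129** (2001), 1609-1615.

[12] J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *European Journal of Combinatorics* **27** (2006), 1022-1041.
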